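\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\NN}{\mathfrak{N}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\EE}{\mathcal{E}}

\begin{document}

\title{Conditioned random walks and Importance Sampling
without the Cram\'er condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We approximate the law of a whole random walk conditioned on a moderate
deviation of its end value, for an arbitrary distribution of the i.i.d.\
summands. The conditional law is at most $1+o(1)$ times an explicit
adaptively twisted law, on the entire path space. For every distribution
with finite variance this yields an Importance Sampling estimate whose
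relative variance tends to $0$ throughout the moderate deviation range.
Long runs under a point condition are also approximated without any moment
assumption.
\end{abstract}

\tableofcontents

\section{Introduction and notation}

The cost of estimating a small probability by Importance Sampling (IS) is
governed by the distance between the sampling law and the law conditioned
on the rare event. We study this distance for random walks. Let
$X,X_1,X_2,\dots$ be i.i.d.\ real r.v.'s with a nondegenerate law $\mu$.
Put $S_n:=X_1+\dots+X_n$, $b:=na_n$ and
\[
\EE_n:=\{S_n>b\},\qquad P_n:=P(\EE_n).
\]
Denote by $\PP_n$ the law of $X_1^n:=(X_1,\dots,X_n)$ given $\EE_n$. With
$L$ runs sampled under a law $G$, the IS estimate of $P_n$ has relative
variance
\begin{equation}\label{chi}
\frac1L\int\Big(\frac{d\PP_n}{dG}-1\Big)^2dG .
\end{equation}
To make (\ref{chi}) small one needs an approximation of $\PP_n$ which
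covers all $n$ coordinates and is controlled on atypical paths too.

We call the deviation \emph{moderate} when
\[
\tau_n:=\sqrt{n^{-1}\log (e/P_n)}
\]
tends to $0$. This makes sense for any $\mu$. When $X$ is centered with
variance $1$ and $0\le a_n\to0$, we have $\tau_n=O(a_n+n^{-1/2})$; see
(\ref{tau}). With heavy tails, thresholds of order $n$ may be moderate as
well.

Throughout, $\nn$ and $\NN$ are the standard normal density and c.d.f.,
and
\[
\omega(x):=(1+x^2)^{-3/2},\qquad
\nn_v(y):=v^{-1/2}\nn(y/\sqrt v),\qquad
\omega_v(y):=v^{-1/2}\omega(y/\sqrt v).
\]
The total variation distance is
$d_{TV}(\mathfrak R,G):=\sup_B|\mathfrak R(B)-G(B)|$. The positive
constants $c$ (small) and $C$ (large) may change from line to line. Unless
called absolute, they may depend on $\mu$ and on the fixed parameters
$A,J,K,T$ of Section 2. They never depend on $n$, $k$, $b$ or the
truncation level $M$.

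\subsection{From exponential moments to conditional densities}

Broniatowski and Ritov \cite{BR}, building on Diaconis and Freedman
\cite{DF}, approximate the conditional density of a long run $X_1^k$ by a
product of tilted densities, each corrected by a Gaussian factor. They
condition either on the value of $S_n$ or on $\EE_n$. They assume the
Cram\'er condition and the integrability of a power of the characteristic
function. Among other growth conditions they require
$a_n\sqrt{n-k}\to\infty$ and $a_n(\log n)^{2+\delta}\to0$. Their relative
error is $o(a_n(\log n)^{2+\delta})$ in probability. Their IS estimate has
a relative mean square error of order $a_n\sqrt{n-k}/L$ once atypical
paths are discarded.

Broniatowski and Caron \cite{BC1,BC2} extend this to large deviations and
obtain convergence in total variation. They point out in \cite{BC1} that
their method does not bound (\ref{chi}). Blanchet, Leder and Glynn
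\cite{BLG} obtain a bounded relative variance by state dependent tilting.
Dey, Juneja and Agarwal \cite{DJA} obtain a vanishing one by randomizing
an inversion integral, which produces no paths. All these results need a
moment generating function.

\subsection{Sums without exponential moments}

For heavy tails the known descriptions of $\PP_n$ rely on tail regularity
and on a single big jump. Far enough in the tail of a subexponential law,
the summands other than the largest are asymptotically unaffected by the
conditioning \cite{AL}. Berger, Birkner and Yuan \cite{BBY} locate the
boundary of this regime for intermediate regularly varying tails, and show
that this description fails completely when no big jump occurs. For
regularly varying tails with finite variance, Murthy, Juneja and Blanchet
\cite{MJB} obtain a vanishing relative variance when
$b>n^{1/2+\epsilon}$, which is inside the big jump regime. For arbitrary
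laws, Hahn and Klass \cite{HK} construct a quantity $F$ with
$cF^2\le P_n\le2F$.

The present paper requires neither exponential moments nor tail
regularity. Its main result is Proposition \ref{main}. For \emph{every}
nondegenerate $\mu$ and every moderate deviation it gives an explicit law
$G_n$ on $\mathbb R^n$ such that, as measures,
\[
\PP_n\le\Big(1+C\tau_n\log\frac1{\tau_n}+C\frac M{\sqrt n}\Big)G_n .
\]
The level $M=o(\sqrt n)$ is free. The summands which exceed $M$ in
absolute value are drawn first, with a saddlepoint weight, and all the
others by adaptive twisting. Proposition \ref{point} is the counterpart
under a point condition, where some smoothness is kept. Under the
hypotheses of \cite{BR} both error terms are smaller than the one obtained
there (Remark \ref{compare}).

When the variance is finite we deduce an IS scheme for which the integral
in (\ref{chi}) tends to $0$. For power, lognormal and Weibull tails the
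convergence is uniform over $0\le b\le Cn$, hence across the transition
from the Gaussian regime to the big jump regime.

Several ingredients are classical. Truncation followed by tilting is the
usual route to large deviations of heavy tailed sums \cite{Nagaev}.
Bounding a likelihood ratio through a one step inequality is the idea of
the subsolutions of \cite{DW} and of the Lyapunov functions of \cite{BG}.
The comparison with the heat equation is Lindeberg's. To these we add an
explicit correction term, which makes the one step inequality hold at
every point at a total cost $1+o(1)$, and an order of sampling which
leaves the bounded summands for the end.

Section 2 contains the two approximation results with their proofs.
Section 3 describes the IS scheme and its efficiency. The remaining proofs
are in the Appendix.

\section{Conditioned random walks}

\subsection{Three preliminary Lemmas}

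For $t\ge0$ define
\[
u_t(v,y):=\int_0^\infty e^{-tx}\nn_v(y-x)\,dx
=e^{-ty+t^2v/2}\,\NN\big(y/\sqrt v-t\sqrt v\big).
\]
The first Lemma, proved in the Appendix, compares one step of a walk with
the heat flow.

\begin{lemma}\label{step}
There are absolute constants $C_0$ and $\kappa$ with the following
property. Let $\xi$ be centered with variance $s^2$ and
$|\xi|\le B\le\sqrt v$. Write
$\Delta F:=F(v+s^2,y)-EF(v,y+\xi)$ and $D:=s^2\omega_v(y)/v$. Then for all
real $y$ and all $t\ge0$
\begin{gather}
|\Delta\nn_v|\le \frac{C_0B}{\sqrt v}D,\qquad
|\Delta u_t|\le\frac{C_0B}{1+t\sqrt v}D,\label{s1}\\
\Delta\omega_v+\kappa\frac{s^2}v\nn_{v+s^2}(y)
\ge\Big(\frac34-\frac{C_0B}{\sqrt v}\Big)D.\label{s2}
\end{gather}
\end{lemma}

The gain in (\ref{s2}) will absorb the errors in (\ref{s1}). Let
$\xi_1,\dots,\xi_q$ be independent and centered, with variances $s_i^2$
and $|\xi_i|\le B_i$. Fix $v_q>0$ and set $v_{i-1}:=v_i+s_i^2$ and
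$D_i:=s_i^2\omega_{v_i}/v_i$. Let $\beta_0,\dots,\beta_q$ be positive,
with $\beta_i\sqrt{v_i}$ nonincreasing in $i$. Given functions
$U_0,\dots,U_q$ and a constant $K$, define
\begin{equation}\label{H}
\gamma_i:=\kappa\sum_{l=i+1}^q\frac{\beta_ls_l^2}{v_l},\qquad
W_i:=\beta_i\omega_{v_i}+\gamma_i\nn_{v_i},\qquad
H_i:=U_i+K^2W_i .
\end{equation}

\begin{lemma}\label{super}
There is an absolute $c_0\in(0,1)$ with the following property. Let
$K^2\ge8C_0$, let $f$ satisfy $|f-U_q|\le K^2W_q$, and assume that for
$1\le i\le q$ and all $y$
\begin{gather}
\frac{B_i}{\sqrt{v_i}}\Big(1+\frac{\gamma_i}{\beta_i}\Big)\le c_0,
\label{small}\\
|U_{i-1}(y)-EU_i(y+\xi_i)|\le C_0\beta_iD_i(y).\label{defect}
\end{gather}
Then $f\le H_q$ and, for $1\le i\le q$ and all $y$,
\begin{gather}
EH_i(y+\xi_i)\le H_{i-1}(y),\label{sup}\\
|Ef(y+\xi_1+\dots+\xi_q)-U_0(y)|\le K^2W_0(y).\label{two}
\end{gather}
\end{lemma}

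\begin{proof}
Write $v=v_i$ and $s=s_i$. We have
$\beta_{i-1}\ge\beta_i(1+s^2/v)^{-1/2}\ge\beta_i(1-s^2/(2v))$. Since
$\omega_v(y)=v(v+y^2)^{-3/2}$, we also have
$\omega_{v+s^2}\le(1+c_0^2)\omega_v$. By Lemma \ref{step} and
(\ref{small}),
\begin{align*}
W_{i-1}(y)-EW_i(y+\xi_i)
&\ge\beta_i\Big(\Delta\omega_v+\kappa\frac{s^2}v\nn_{v+s^2}
-\frac{s^2}{2v}\omega_{v+s^2}\Big)+\gamma_i\Delta\nn_v\\
&\ge\beta_iD_i\Big(\frac34-\frac{1+c_0^2}2-C_0c_0\Big)
\ge\frac{\beta_iD_i}8
\end{align*}
when $c_0$ is small. With (\ref{defect}) this gives (\ref{sup}), and the
reverse inequality for $U_i-K^2W_i$. Iterating both inequalities from
$U_q-K^2W_q\le f\le H_q$ gives (\ref{two}).
\end{proof}

The last Lemma links our modes of approximation with (\ref{chi}) and with
the approximation in probability used in \cite{BR}.

\begin{lemma}\label{modes}
Let $\mathfrak R$ and $G$ be probability measures with densities
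$\mathfrak r$ and $g$ with respect to a common measure.
\begin{itemize}
\item[(i)] If $\mathfrak R\le(1+\varepsilon)G$, then
$d_{TV}(\mathfrak R,G)\le\varepsilon$ and
$\int(\mathfrak r/g-1)^2dG\le\varepsilon$.
\item[(ii)] If $d_{TV}(\mathfrak R,G)\le\varepsilon$, then for all $x>0$
the set $\{|\mathfrak r-g|>x\varepsilon g\}$ has probability at most
$2/x+\varepsilon$ under both measures.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim is immediate, and the integral in (i) equals
$\int(\mathfrak r/g)\,d\mathfrak R-1$. For (ii) apply Markov's inequality
under $G$, then pass to $\mathfrak R$ at the cost $\varepsilon$.
\end{proof}

\subsection{The skeleton of a path and the twisted kernels}

Fix $A\ge1$ and a Borel set $J\subset[-A,A]$ such that $\mu(J)\ge3/4$ and
$\mu(\cdot\,|J)$ is nondegenerate. If $\mu$ has a density, choose $J$ so
that the density is bounded on $J$. Let $M\ge A$. A summand is
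\emph{central} if it lies in $J$, \emph{large} if its absolute value
exceeds $M$, and \emph{intermediate} otherwise.

The \emph{skeleton} $\mathbf s$ of a path consists of the types of the $n$
summands and the values of the large ones. Let $n_0$ and $n_1$ count the
central and the intermediate summands, put $m:=n_0+n_1$, and let $\Sigma$
be the sum of the large ones. By Hoeffding's inequality,
$P(n_0<n/2)\le e^{-n/8}$.

List the intermediate summands and then the central ones, each group in
the order of its indices, and call them $Y_1,\dots,Y_m$. Given
$\mathbf s$ they are independent, and the law $\mu_i$ of $Y_i$ is $\mu$
conditioned on the corresponding type. Define
\[
\Phi_i(t):=\int e^{tx}\mu_i(dx),\qquad
\Lambda:=\sum_{i=1}^m\log\Phi_i,\qquad
\Pi_i(dx):=\frac{e^{tx}}{\Phi_i(t)}\mu_i(dx).
\]
Let $\alpha_i$ and $s_i^2$ be the mean and the variance of $\Pi_i$. Lemma
\ref{super} will be applied to $\xi_i:=Y_i-\alpha_i$ under these tilted
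laws, with $B_i:=2M$ for $1\le i\le n_1$, $B_i:=2A$ for $i>n_1$, and
$B_0:=B_1$.

For $|t|\le1/A$ a central summand has $c\le s_i^2\le A^2$, so
$\Lambda''(t)\ge cn$ when $n_0\ge n/2$. In this case, if $t$ minimizes
$t\mapsto\Lambda(t)-tr$ on a subinterval of $[-1/A,1/A]$ containing $0$,
then
\begin{equation}\label{chernoff}
\Lambda(t)-tr\le-cnt^2 .
\end{equation}

Given $t$, a threshold $r$ and values $x_1,\dots,x_m$ of the $Y_i$'s, put
$y_0:=\Lambda'(t)-r$ and $y_i:=y_{i-1}+x_i-\alpha_i$. Then
$y_m=\sum x_i-r$ and
\begin{equation}\label{tilt}
\prod_{i=1}^m\mu_i(dx_i)=e^{\Lambda(t)-tr}e^{-ty_m}\prod_{i=1}^m\Pi_i(dx_i).
\end{equation}
For positive functions $H_i$ define the kernels and the weight
\begin{equation}\label{kernel}
g_i(dx\,|\,y_{i-1}):=\frac{H_i(y_{i-1}+x-\alpha_i)}{Z_i(y_{i-1})}\Pi_i(dx),
\qquad w(\mathbf s):=e^{\Lambda(t)-tr}H_0(y_0),
\end{equation}
where $Z_i$ is the normalizing factor. Inequality (\ref{sup}) says that
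$Z_i\le H_{i-1}$. When it holds, telescoping yields
\begin{equation}\label{dom}
e^{\Lambda(t)-tr}H_q(y_q)\prod_{i=1}^q\Pi_i(dx_i)
\le w(\mathbf s)\prod_{i=1}^qg_i(dx_i\,|\,y_{i-1}).
\end{equation}

\subsection{Long runs under a point condition}

In this subsection only, we assume that $S_\nu$ has a bounded density for
some $\nu$, and that $\mu$ has a density. Both hold in the setting of
\cite{BR}. Let $p_n$ be the density of $S_n$. The densities of sums used
below are continuous, so the conditioning on $S_n=b$ is defined whenever
$p_n(b)>0$.

Put $r:=b-\Sigma$ and $j:=\lfloor(n-k)/4\rfloor$. Call $\mathbf s$
\emph{regular} if $n_0\ge n/2$ and $\Lambda'(t)=r$ for some $|t|<1/A$. For
a regular skeleton use this $t$ in (\ref{H}) and (\ref{kernel}), with
\[
q:=m-j,\qquad v_q:=\sum_{i=q+1}^ms_i^2,\qquad
\beta_i:=\frac{B_i}{\sqrt{v_i}},\qquad U_i:=\nn_{v_i}.
\]
For the other skeletons set $w:=0$.

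The law $G^b$ on $\mathbb R^n$ is obtained as follows. Draw $\mathbf s$
with law $w(\mathbf s)P(d\mathbf s)/Ew$. Draw $Y_1,\dots,Y_q$ with the
kernels $g_i$, and the last $j$ variables independently with laws $\Pi_i$.
Then put each $Y_i$ back at its place in the path.

\begin{proposition}\label{point}
Fix $K$ large enough. If $p_n(b)\ge e^{-cn}$, $A\le M\le c\sqrt n$ and
$n-k\ge C$, then the total variation distance between the law of $X_1^k$
given $S_n=b$ and its law under $G^b$ is at most
\[
C\Big(\frac1{\sqrt{n-k}}+\frac M{\sqrt n}\Big).
\]
\end{proposition}

\begin{proof}
Let $\eta:=j^{-1/2}+M/\sqrt n$, which is as small as we wish, and fix a
regular skeleton. Since $v_q\ge cj$ and $v_{n_1}\ge cn$, we have
$\beta_i\le C\eta\le1$. Hence $v_{i-1}\le2v_i$, and comparison with
$\int v^{-3/2}dv$ gives
\[
\gamma_i\le C\big(A/\sqrt{v_q}+M/\sqrt{v_{n_1}}\big)\le C\eta .
\]
The left side of (\ref{small}) is $\beta_i+\gamma_i$, so (\ref{small})
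holds. Condition (\ref{defect}) is the first bound in (\ref{s1}).

Let $f(y)$ be the density of $\xi_{q+1}+\dots+\xi_m$ at $-y$. The
nonuniform local limit theorem, in the form proved in the Appendix, states
that
\begin{equation}\label{llt}
|f-\nn_{v_q}|\le C_1j^{-1/2}\omega_{v_q},
\end{equation}
where $C_1$ depends only on $\mu$, $A$ and $J$. As $\beta_q\ge j^{-1/2}$,
Lemma \ref{super} applies when $K^2\ge\max(C_1,8C_0)$.

Here $y_0=0$. By (\ref{tilt}) the density of $S_n$ at $b$ given
$\mathbf s$ is $h(\mathbf s)=e^{\Lambda(t)-tr}Ef(\xi_1+\dots+\xi_q)$.
Since $W_0(0)\le C\eta U_0(0)$, (\ref{two}) gives
$h\le w\le(1+C\eta)h$. Therefore $Ew\le(1+C\eta)p_n(b)$.

On regular skeletons the law of $V:=(\mathbf s,Y_1^q)$ given $S_n=b$ is
\[
\frac1{p_n(b)}P(d\mathbf s)\,e^{\Lambda(t)-tr}f(y_q)
\prod_{i=1}^q\Pi_i(dx_i).
\]
By (\ref{dom}) this is at most $1+C\eta$ times the law of $V$ under $G^b$.

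We turn to the other skeletons. If $n_0\ge n/2$, the minimum of
$\Lambda(t)-tr$ on $[-1/A,1/A]$ is attained at an end point. A tilted
central summand has a bounded density, so (\ref{chernoff}) and
(\ref{tilt}) give $h\le Ce^{-cn}$. If $n_0<n/2$, fewer than $n/2$ of the
first $n-\nu$ summands are central. This event has probability at most
$e^{-cn}$, and it is independent of the sum of the last $\nu$ summands,
whose density is bounded. Irregular skeletons thus contribute at most
$Ce^{-cn}$ to $p_n(b)$. Their conditional probability is at most $1/n$ if
the constant $c$ in the statement is small enough. It follows that $Ew>0$
and that the two laws of $V$ are at distance at most $C\eta$.

Finally $w$ is invariant under permutations of the indices. Under $G^b$
and given $n_0$, the number of central summands with index larger than $k$
is therefore hypergeometric, with mean at least $(n-k)/2$ and variance at
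most $(n-k)/4$. It is less than $j$ with probability at most $4/(n-k)$.
Outside this event $X_1^k$ is a function of $V$, which completes the
proof.
\end{proof}

\subsection{Whole paths under the event $\EE_n$}

The law $\mu$ is again arbitrary. The natural threshold is $r=b-\Sigma$.
For use in Section 3 we allow any measurable function $r$ of the skeleton
with $-\infty\le r\le b-\Sigma$, and we put
\[
\EE^*:=\{Y_1+\dots+Y_m>r\}\supset\EE_n,\qquad P^*:=P(\EE^*).
\]

Fix $0<T\le1/(2AK)$ and let $t$ be the smallest minimizer of
$\Lambda(t)-tr$ on $[0,T]$. When $r=-\infty$ take $t=0$ and $tr=0$. Now
call $\mathbf s$ \emph{regular} if $n_0\ge n/2$, $t<T$ and $r$ is finite.
For a regular skeleton use (\ref{H}) with
\[
q:=m,\quad v_m:=(2AK)^2,\quad
\beta_i:=\frac{B_i}{1+t\sqrt{v_i}},\quad
U_i:=e^{-t^2v_m/2}u_t(v_i,\cdot).
\]
For the other skeletons take $q:=m$ and $H_i:=1$. In both cases $g_i$ and
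$w$ are given by (\ref{kernel}).

Put $Z:=Ew$. Let $G_n$ be the law of the path whose skeleton has law
$w(\mathbf s)P(d\mathbf s)/Z$ and whose other summands are drawn with the
kernels $g_1,\dots,g_m$.

\begin{proposition}\label{main}
Let $\mu$ be any nondegenerate law. Fix $K$ large enough and then $T$
small enough. Assume $\tau_n\le c$ and $A\le M\le c\sqrt n$, and set
\[
\varepsilon_n:=\tau_n\log\frac1{\tau_n}+\frac M{\sqrt n}.
\]
Then
\begin{equation}\label{mainbound}
P(\,\cdot\,\cap\EE^*)\le Z\,G_n\qquad\text{and}\qquad
P^*\le Z\le(1+C\varepsilon_n)P^* .
\end{equation}
In particular, with $r=b-\Sigma$,
\[
\PP_n\le(1+C\varepsilon_n)\,G_n\qquad\text{on }\mathbb R^n .
\]
\end{proposition}

\begin{proof}
Let $f(y):=e^{-ty}\mathbf 1_{y>0}$ and $h(\mathbf s):=P(\EE^*|\mathbf s)$.
We check the hypotheses of Lemma \ref{super} on regular skeletons, compare
$w$ with $h$, and then integrate over the skeleton.

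\emph{Step 1.} Let $\mathbf s$ be regular. Then $v_{n_1}\ge cn$, so
$B_i/\sqrt{v_i}\le1/K+CM/\sqrt n\le1$ and $v_{i-1}\le2v_i$. For $v\le v'$
put
\[
I(v,v'):=\int_v^{v'}\frac{dx}{x(1+t\sqrt x)} .
\]
This integral is at most $\log(v'/v)$, and also at most
$2\log(1+1/(t\sqrt v))$. Hence
\begin{equation}\label{I}
\Big(t+\frac1{\sqrt{v'}}\Big)I(v,v')
\le2t\log\Big(1+\frac1{t\sqrt v}\Big)+\frac{\log(v'/v)}{\sqrt{v'}}
\le\frac3{\sqrt v},
\end{equation}
where the term containing $t$ in the middle is $0$ for $t=0$. Comparing
the sum in (\ref{H}) with the integral gives
\begin{equation}\label{gamma}
\gamma_i\le6\kappa A\,I(v_m,v_i)
+6\kappa M\,I(v_{n_1},v_i)\mathbf 1_{i<n_1}.
\end{equation}
The left side of (\ref{small}) is therefore
\[
\frac{B_i}{\sqrt{v_i}}+\Big(t+\frac1{\sqrt{v_i}}\Big)\gamma_i
\le\frac{1+9\kappa}K+\frac{CM}{\sqrt n}\le c_0 .
\]
Condition (\ref{defect}) follows from the second bound in (\ref{s1}).

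For the terminal condition write $x=y/\sqrt{v_m}$ and
$\lambda=t\sqrt{v_m}\le1$. Then $U_m(y)=e^{-\lambda x}\NN(x-\lambda)$, so
\[
|f(y)-U_m(y)|\le e^{|x|}\NN(1-|x|)\le\frac K2\omega(x)\le K^2W_m(y)
\]
once $K$ exceeds an absolute constant. Lemma \ref{super} thus applies.

By (\ref{tilt}) and (\ref{dom}), the conditional law of $Y_1^m$ given
$\mathbf s$, restricted to $\EE^*$, is at most $w\prod g_i$. This is also
true for irregular skeletons, because $f\le1$ when $r$ is finite and
trivially when $r=-\infty$. Integration over $\mathbf s$ proves the first
claim in (\ref{mainbound}), and hence $P^*\le Z$.

\emph{Step 2.} For a regular skeleton, either $t>0$ and $y_0=0$, or $t=0$
and $y_0\ge0$. In both cases the integral defining $u_t$ gives
\begin{equation}\label{U0}
U_0(y_0)\ge\frac c{1+t\sqrt{v_0}} .
\end{equation}
Also $W_0\le(\beta_0+\gamma_0)/\sqrt{v_0}$ and $v_0\ge cn$. Apply the
first inequality of (\ref{I}) to the first term of (\ref{gamma}), and the
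bound $3/\sqrt v$ to the second term. This yields
\[
\frac{K^2W_0(y_0)}{U_0(y_0)}\le C_2\eta,\qquad
\eta:=\psi(t)+\frac{M+\log n}{\sqrt n},\qquad \psi(t):=t\log\frac et,
\]
where $C_2$ does not depend on $T$. Since $\tau_n\ge n^{-1/2}$, the
condition $\tau_n\le c$ forces $n$ to be large. We can thus choose $T$ and
then $c$ so that $C_2\eta\le1/2$. By (\ref{tilt}) and (\ref{two}),
\begin{equation}\label{wh}
h\ge\tfrac12e^{\Lambda(t)-tr}U_0(y_0),\qquad w\le(1+4C_2\eta)h .
\end{equation}

\emph{Step 3.} If $r=-\infty$, then $w=h=1$. Any other irregular skeleton
has either $n_0<n/2$ and $w\le1$, or $w\le e^{-cnT^2}$ by
(\ref{chernoff}). The contribution of these skeletons to $Z$ is at most
\begin{equation}\label{irr}
e^{-n/8}+e^{-cnT^2}\le P_n/n,
\end{equation}
provided $\tau_n$ is small enough.

Let $E^*$ be the expectation under the probability measure
$h(\mathbf s)P(d\mathbf s)/P^*$. Let $\bar t$ equal $t$ on regular
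skeletons and $0$ elsewhere. By (\ref{chernoff}) and (\ref{tilt}),
$h\le e^{-cn\bar t^2}$. Jensen's inequality gives
\begin{equation}\label{entropy}
cnE^*\bar t^{\,2}\le E^*\log\frac1h\le\log E^*\frac1h
\le\log\frac1{P^*}\le n\tau_n^2 .
\end{equation}
So the tilt is small on average, whatever the large summands do. Since
$\psi$ is concave and increasing on $[0,1]$, we get
$E^*\psi(\bar t)\le\psi(C\tau_n)\le C\varepsilon_n$. Also
$n^{-1/2}\log n\le2\varepsilon_n$. Combining this with (\ref{wh}) and
(\ref{irr}), we obtain $Z-P^*=E(w-h)\le C\varepsilon_nP^*$.
\end{proof}

\begin{remark}\label{compare}
Under the hypotheses of \cite{BR}, $\tau_n$ is of order $a_n$ and
$a_n\sqrt{n-k}\to\infty$. The lower bound on $p_n(b)$ holds for
$b/n\to0$ by Richter's local theorem, recalled in \cite{BR}. Take
$M=C\log n$, the order of the largest summand in that setting. The errors
in Propositions \ref{point} and \ref{main} are then $O(a_n\log n)$. By
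Lemma \ref{modes} so is the relative error of the densities, in
probability under either law. In Proposition \ref{main} moreover $k=n$,
the integral in (\ref{chi}) is $O(a_n\log n)$, and $a_n$ may tend to $0$
arbitrarily slowly, since the error is in fact
$O(a_n\log(1/a_n)+n^{-1/2}\log n)$.
\end{remark}

\begin{remark}
No description by a bounded number of big jumps can cover all laws, even
those with finite moments of every order. Let $x_1$ be a large integer and
$x_{l+1}=2^{x_l}$. Give mass $e^{-\sqrt{x_l}}$ to each $x_l$, and put the
remaining mass on $[-2,2]$ so that $X$ is centered with variance $1$. Take
$n=x_l^2$ and $b=n^{9/10}$.

Forcing $\lceil n^{2/5}\rceil+2$ summands to equal $\sqrt n$ gives
$P_n\ge\exp(-2n^{13/20})$. The probability that some summand exceeds
$\sqrt n$ is $o(P_n)$. The summands below $\sqrt n$ are $O(\log n)$, so by
Hoeffding's inequality they add up to $b/2$ or more with probability at
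most $\exp(-cn^{4/5}/\log^2n)=o(P_n)$. With $\PP_n$-probability tending to
$1$, at least $n^{2/5}/2$ summands therefore equal $\sqrt n$.
\end{remark}

\section{The resulting Importance Sampling scheme}

From now on $X$ is centered with variance $1$, $a_n\ge0$, and $A$ is large
enough that $\theta:=P(0\le X\le A)>0$. Put $z:=1+\sqrt n\,a_n$. For
$a_n\le c$ and large $n$,
\begin{equation}\label{tau}
\tau_n\le Cz/\sqrt n .
\end{equation}
To see this, split the summands into $l=\lceil z^2\rceil$ blocks of length
at least $n/(2l)$. By the central limit theorem each block sum exceeds
$\sqrt{n/l}$ with probability at least $c$. Hence $P_n\ge c^l$.

\subsection{The algorithm}

Let $N$ be the number of summands larger than $M$. We take
$r:=b-\Sigma^*$, where $\Sigma^*$ is an upper bound for the sum of these
$N$ summands, to be chosen below. The weight $w$ then depends on
$(n_0,n_1,\Sigma^*)$ only. One run goes as follows.
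\begin{enumerate}
\item Draw $(n_0,n_1,N,\Sigma^*)$ from its law under $P$ reweighted by
$w/Z$. Assign the types to the indices uniformly at random.
\item Draw the large summands from their conditional law under $P$, given
the outcome of step 1.
\item Compute $t$ and draw $Y_1,\dots,Y_m$ with the kernels
(\ref{kernel}).
\item Return
\[
\widehat P:=\mathbf 1_{\EE_n}\frac{dP}{dG_n}
=\mathbf 1_{\EE_n}\frac Zw\prod_{i=1}^m
\frac{\Phi_i(t)e^{-tY_i}Z_i(y_{i-1})}{H_i(y_i)} .
\]
\end{enumerate}
The estimate $\widehat{P_n}$ is the mean of $L$ independent runs. Steps 3
and 4 need one scalar minimization and $O(n)$ one dimensional draws and
integrals. The weights in step 1 are computed once for all runs.

\subsection{The choice of $M$ and $\Sigma^*$}

Take $M:=\delta\sqrt n$, where $\delta=\delta_n$ satisfies
\begin{equation}\label{delta}
\delta\to0,\qquad\delta\ge1/\log n,\qquad nP(|X|>\delta\sqrt n)\le\delta .
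\end{equation}
Such a sequence exists because $x^2P(|X|>x)\to0$. If $X$ has a moment of
order larger than $2$, then $\delta=1/\log n$ will do.

\subsubsection{Arbitrary tails: a grid}

Put
\[
R:=b+\sqrt n/\delta,\qquad N_0:=R/M\le2z/\delta^2,\qquad d:=M/(zN_0).
\]
Round each summand larger than $M$ up to a multiple of $d$. Let
$\Sigma^*$ be the sum of the rounded values if this sum is at most $R$,
and $+\infty$ otherwise.

Then $\Sigma^*$ takes at most $zN_0^2+2$ values. This number is bounded by
a power of $\log n$ whenever $z$ is. For $N>N_0$ we have
$\Sigma^*=\infty$. The laws of $\Sigma^*$ given $N$ are thus obtained by
at most $N_0$ discrete convolutions, and step 1 is a draw from a finite
table of size polynomial in $n$. In step 2 the rounded values are
recovered backwards from the same convolutions, as in Dyer's sampler for
knapsack solutions \cite{Dyer}. Each summand is then drawn within its
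cell.

\subsubsection{Regular heavy tails: one real variable}

For the usual heavy tails no grid is needed. Assume that
$\bar F(x):=P(X\ge x)$ is positive for all $x$. Let
$Q(u):=\sup\{x:\bar F(x)\ge u\}$, so that $Q(u)\ge x$ if and only if
$\bar F(x)\ge u$. Put
\[
\bar\mu:=P(X>M),\qquad
\rho:=\sup_{x,y>M}\frac{\bar F(x)\bar F(y)}{\bar F(x+y)}\ge\bar\mu ,
\]
and assume that $\rho$ is finite.

Represent the summands larger than $M$ as $Q(\bar\mu e^{-\zeta_l})$,
$1\le l\le N$, with independent standard exponential $\zeta_l$'s. Include
the $\zeta_l$'s in the skeleton; this changes nothing in the proof of
Proposition \ref{main}. Set $\Sigma^*:=0$ if $N=0$, and otherwise
\[
\Gamma:=\zeta_1+\dots+\zeta_N+(N-1)\log(\rho/\bar\mu),\qquad
\Sigma^*:=Q(\bar\mu e^{-\Gamma}).
\]
The value of $\bar F$ at the sum of these summands is at least
$\rho^{1-N}\prod_l\bar\mu e^{-\zeta_l}=\bar\mu e^{-\Gamma}$. So
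$\Sigma^*$ is an upper bound for their sum, with equality when $N\le1$. A
similar use of the hazard function underlies hazard rate twisting
\cite{JS}.

Step 1 now draws three counts and the real variable $\Gamma$, whose law
under $P$ given $N$ is a shifted Gamma law. Step 2 splits $\sum\zeta_l$
uniformly on the simplex.

\subsection{Asymptotic efficiency}

Let $RE(\widehat{P_n}):=\mathrm{Var}\,\widehat{P_n}/P_n^2$. This is the
true relative variance; no path is discarded.

\begin{proposition}\label{eff}
Assume (\ref{delta}) and $\tau_n\to0$. Put $e_n:=\varepsilon_n$ for the
grid. Put $e_n:=\varepsilon_n+n\rho\log(e/P_n)$ for the second choice of
$\Sigma^*$, and assume in that case that $e_n\to0$. For large $n$ the
estimate is unbiased and
\[
0\le\widehat P\le Z\le(1+Ce_n)P_n,\qquad RE(\widehat{P_n})\le\frac{Ce_n}L .
\]
If a run is accepted with probability $\widehat P/Z$, the accepted path
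has exactly the law $\PP_n$, and the rejection probability is at most
$Ce_n$.
\end{proposition}

The proof rests on the following Lemma, established in the Appendix.

\begin{lemma}\label{enlarge}
Under the hypotheses of Proposition \ref{eff}, $P^*\le(1+Ce_n)P_n$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{eff}]
By (\ref{mainbound}), $\widehat P$ is the density of
$P(\,\cdot\,\cap\EE_n)$ with respect to $G_n$, and
$\widehat P\le Z\le(1+C\varepsilon_n)P^*$. Its mean is $P_n$ and its
second moment is at most $ZP_n$. The accepted runs form the measure
$P(\,\cdot\,\cap\EE_n)/Z$. All the claims now follow from Lemma
\ref{enlarge}.
\end{proof}

\begin{corollary}
Let $X$ be centered with variance $1$.
\begin{itemize}
\item[(i)] With the grid, $L\cdot RE(\widehat{P_n})\to0$ for every
sequence $0\le a_n\to0$.
\item[(ii)] Suppose that $\bar F$ is regularly varying with index less
than $-2$, or that $\bar F\asymp e^{-\Psi}$ with $\Psi$ eventually
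concave, $\Psi(x)=o(x)$ and $(2\Psi(x)-\Psi(2x))/\log x\to\infty$. With
the second choice of $\Sigma^*$, $L\cdot RE(\widehat{P_n})\to0$ uniformly
over $0\le a_n\le a$, for any fixed $a$.
\end{itemize}
\end{corollary}

The second class in (ii) contains the standardized lognormal laws and the
standardized Weibull laws of any shape less than $1$.

\begin{proof}
Claim (i) follows from (\ref{tau}). For (ii), Chebyshev's inequality gives
$P_n\ge\frac34\bar F(na+2\sqrt n)$.

In the regularly varying case $\log(e/P_n)=O(\log n)$. Moreover
$\rho\le C\bar F(M)=O(n^{-1-c})$, because $\bar F(y)/\bar F(2y)$ is
bounded.

In the other case $\log(e/P_n)=o(n)$. By concavity
$\Psi(x+y)-\Psi(x)-\Psi(y)$ is nonincreasing in each variable for
$x,y\ge M$. Hence $\rho\le Ce^{\Psi(2M)-2\Psi(M)}=o(n^{-2})$.

In both cases $\tau_n$ and $e_n$ tend to $0$ uniformly.
\end{proof}

\begin{remark}
These results are asymptotic. The constants $\kappa$ and $K$ produced by
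the proofs are large, and we have not optimized them or studied the scheme
numerically. The estimate is unbiased for any positive values of these
constants.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{step}}

All constants in this proof are absolute. Taylor's formula gives
\[
\Delta F=s^2\big(\partial_v-\tfrac12\partial_y^2\big)F(v,y)
+O\big(s^4\sup|\partial_v^2F|+Bs^2\sup|\partial_y^3F|\big).
\]
The suprema are over $v\le v'\le2v$ and $|y'-y|\le\sqrt v$, a region in
which $\omega_{v'}(y')\le C\omega_v(y)$. Note also that
$s^2/v\le B/\sqrt v$.

For $F=\nn_v$ and $F=\omega_v$, differentiation gives
$|\partial_y^3F|\le Cv^{-3/2}\omega_v$ and
$|\partial_v^2F|\le Cv^{-2}\omega_v$. The remainder is then
$O(BD/\sqrt v)$. As $\nn_v$ solves the heat equation, the first bound in
(\ref{s1}) follows.

With $x=y/\sqrt v$ we have
\[
\big(\partial_v-\tfrac12\partial_y^2\big)\omega_v(y)=\frac{\omega_v(y)}v
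\Big(1-\frac{15}{2(1+x^2)}+\frac{15}{2(1+x^2)^2}\Big).
\]
The last factor is at least $-1$ everywhere and at least $3/4$ for
$x^2\ge29$. For $x^2\le29$ we have
$\nn_{v+s^2}(y)\ge\nn_v(y)/\sqrt2\ge c\,\omega_v(y)$. This proves
(\ref{s2}) with $\kappa=2/c$.

The function $u_t$ also solves the heat equation, so
$\partial_v^2u_t=\frac14\partial_y^4u_t$. Moreover $u_t(v,y)=u(x)$, where
$u:=u_\lambda(1,\cdot)$ and $\lambda=t\sqrt v$. The second bound in
(\ref{s1}) therefore follows from
\[
|u^{(l)}(x)|\le C\omega(x)/(1+\lambda),\qquad l=3,4,
\]
which we now prove. For $\lambda\ge1$, insert the bound
$|\nn^{(l)}(x-x')|\le C\omega(x)(1+x')^3$, valid for $x'\ge0$, in
$u^{(l)}(x)=\int_0^\infty e^{-\lambda x'}\nn^{(l)}(x-x')\,dx'$.

For $\lambda\le1$, the identity $u'=\nn-\lambda u$ gives
$|u^{(l)}|\le C\omega+\lambda^3u$. If $x\le0$, then
$u(x)\le\NN(x)\le C\omega(x)$. If $x>0$, then
$\lambda^3u(x)\le2\lambda^3e^{-\lambda x}\le C\omega(x)$. \qed

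\subsection{Proof of (\ref{llt})}

The argument is classical; we give it to show uniformity in $|t|\le1/A$.
Let $\varphi$ be the characteristic function of $\xi_m/s_m$, and put
$\chi(\zeta):=\varphi(\zeta/\sqrt j)^j-e^{-\zeta^2/2}$. By Fourier
inversion it is enough to prove that
$\int(|\chi|+|\chi'''|)\le Cj^{-1/2}$.

The variable $\xi_m/s_m$ is uniformly bounded, so
$\log\varphi(\zeta)=-\zeta^2/2+O(|\zeta|^3)$ in a fixed complex
neighborhood of $0$. Hence
\[
|\chi(\zeta)|\le Cj^{-1/2}e^{-(\mathrm{Re}\,\zeta)^2/4}\qquad\text{for }
|\mathrm{Re}\,\zeta|\le2c\sqrt j,\quad|\mathrm{Im}\,\zeta|\le1 .
\]
Together with Cauchy's formula for $\chi'''$, this settles the integral
over $|\zeta|\le c\sqrt j$.

The tilted central densities are uniformly bounded and form a compact
subset of $L^1$. Therefore $\int|\varphi|^2\le C$, and
$\sup_{|\zeta|\ge c}|\varphi(\zeta)|$ is bounded away from $1$ uniformly
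in $t$. On the real line, $\varphi(\zeta/\sqrt j)^j$ and its third
derivative are bounded by $Cj^{3/2}|\varphi(\zeta/\sqrt j)|^{j-3}$. The
integral over $|\zeta|>c\sqrt j$ is thus exponentially small in $j$. \qed

\subsection{A Lemma on the overshoot}

The following estimate is in the spirit of the local tail bounds of
Devroye and Lugosi \cite{DL}.

\begin{lemma}\label{over}
If $\tau_n\le c$, then $\PP_n(S_n\le b+x)\le C\tau_n(1+x)$ for all
$x\ge0$.
\end{lemma}

\begin{proof}
We use the proof of Proposition \ref{main} with $M=A$ and $r=b-\Sigma$.
For a regular skeleton the $\xi_i$'s are bounded by $2A$ and their total
variance is of order $n$. By (\ref{tilt}) and the Berry--Esseen inequality
for independent summands,
\[
P(b<S_n\le b+x\,|\,\mathbf s)\le Ce^{\Lambda(t)-tr}\frac{1+x}{\sqrt n}.
\]
By (\ref{U0}) and (\ref{wh}) this is at most
$C(1+x)(t+n^{-1/2})h(\mathbf s)$. Integrate using (\ref{entropy}). The
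irregular skeletons are covered by (\ref{irr}), since $h\le w$.
\end{proof}

\subsection{Proof of Lemma \ref{enlarge}}

It is enough to show that $P(\EE^*\setminus\EE_n)\le Ce_nP^*$. Recall that
$\delta+\tau_n\le e_n$ for large $n$.

Replacing a summand below $-M$ by a value in $[0,A]$ preserves $\EE^*$.
Hence
\[
P(\EE^*,\ \min_iX_i<-M)\le nP(X<-M)P^*/\theta\le C\delta P^* .
\]
It remains to consider the paths in $\EE^*\setminus\EE_n$ with no summand
below $-M$.

\emph{The grid.} Put $x:=N_0d=M/z$. If $\Sigma^*$ is finite, then
$N\le N_0$ and $\Sigma^*-\Sigma\le x$, so $b-x<S_n\le b$. We have
$\tau_nx\le C\delta$: this follows from (\ref{tau}) when $a_n\le c$, and
from $x\le C\delta$ otherwise. Lowering the threshold does not increase
$\tau_n$. Lemma \ref{over} at the threshold $b-x$ therefore gives
\[
P(b-x<S_n\le b)\le C(\tau_n+\delta)\big(P_n+P(b-x<S_n\le b)\big),
\]
so this probability is at most $Ce_nP_n$.

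If $\Sigma^*=\infty$, then $\Sigma\ge R-x$. Indeed either $N>N_0$ and
$\Sigma>R$, or the rounding adds at most $x$. Outside $\EE_n$ the other
summands then add up to at most $x-\sqrt n/\delta$. Given the positions
and the values of the large summands, the others are i.i.d.\ with the law
of $X$ given $|X|\le M$. Their variance is at most $2$. By the
Cauchy--Schwarz inequality and (\ref{delta}), their mean is at most
$2/\sqrt n$ in absolute value. As $x\le\sqrt n$, Chebyshev's inequality
bounds the probability of this case by
$C\delta^2P(\Sigma^*=\infty)\le C\delta^2P^*$.

\emph{The second choice.} Here the remaining paths have $N\ge2$. Define
\[
h_l(y):=P\Big(\max_{i\le n-l}X_i\le M,\
\sum_{i\le n-l}X_i\mathbf 1_{X_i\ge-M}>b-Q(\bar\mu e^{-y})\Big).
\]
Adding $l-1$ summands with values in $[0,A]$ shows that
$\theta^{l-1}h_l\le h_1$. Given $N=l$, the density of $\Gamma$ at $y>0$ is
at most $(y\rho/\bar\mu)^{l-1}e^{-y}/(l-1)!$. Multiply this by
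$\binom nl\bar\mu^lh_l(y)$, integrate, and sum over $l\ge2$. With
$\lambda:=n\rho/\theta$ we obtain
\[
P(\EE^*,N\ge2)\le n\bar\mu\int_0^\infty h_1(y)e^{-y}(e^{\lambda y}-1)\,dy,
\]
whereas
\[
n\bar\mu\int_0^\infty h_1(y)e^{-y}dy=P(\EE^*,N=1)\le P^* .
\]
Let $\ell:=\log(e/P_n)$, so that $\lambda\ell\le Ce_n\to0$. The range
$y\le2\ell$ contributes at most $(e^{2\lambda\ell}-1)P^*\le Ce_nP^*$.
Since $n\bar\mu\le\lambda\le1/4$, the range $y>2\ell$ contributes at most
\[
\lambda\int_{2\ell}^\infty ye^{-3y/4}dy\le C\lambda e^{-\ell}\le Ce_nP_n .
\]
This completes the proof. \qed

\end{document}
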